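# SHARP UNIFORM CONFIDENCE BANDS FOR MONOTONE FUNCTIONS IN SEVERELY ILL-POSED INSTRUMENTAL VARIABLES MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how narrow a confidence band for a bounded monotone function can be in severely ill-posed instrumental variables models with a scalar regressor and instrument. We give a band that has finite-sample coverage when the errors are sub-Gaussian with a known constant. It uses no sieve and does not require identification. Suppose the first stage is smooth and the outcome is nondegenerate, and either bounded or conditionally normal. Then, at every monotone function and every point, the band matches the lower bound for pointwise intervals that use a known first stage and $n^{1-o(1)}$ observations. For totally positive first stages, we show that the optimal width is the largest jump that cannot be detected, up to a factor $\sqrt2$ in the noise level. Under regularity conditions on the function, we compute this width for a class of exponentially ill-posed designs and for the Gaussian copula. Where the function rises, the band attains the exact optimal constant. In the first class, the width on flat stretches is a power of $n$ whose exponent is given by a harmonic measure.

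JEL Classification Codes: C14, C26.

Key words: Instrumental variables, monotonicity, total positivity, uniform confidence band.

## 1. Introduction

This paper asks how narrow a uniform confidence band can be for the function $g$ in the model

$$Y=g(X)+U;\qquad E(U|W)=0, \tag{1.1}$$

where $X$ is a scalar explanatory variable that may be endogenous and $W$ is a scalar instrument. All that is known about $g$ is that it is nondecreasing and takes values in $[0,1]$. We observe $n$ independent copies $(Y_i,X_i,W_i)$ of $(Y,X,W)$.

Estimators of $g$ go back to Newey and Powell (2003) and Blundell, Chen, and Kristensen (2007). Horowitz and Lee (2012) obtained a band by forming joint intervals on a grid and using monotonicity to fill the gaps. In the severely ill-posed case their sieve dimension must lie in a narrow window that depends on unknown constants. They left open how to choose it and whether further use of monotonicity would narrow the band. Chen and Christensen (2018), Babii (2020), and Chen, Christensen, and Kankanala (2025) developed bands under smoothness or source conditions, the last with a data-driven sieve dimension. Horowitz and Lee (2017) and Freyberger and Reeves (2019) studied inference under shape restrictions. Chetverikov and Wilhelm (2017) showed that, with a monotone instrument, monotonicity of $g$ yields polynomial rates in a shrinking neighborhood of the constant functions. These results do not give the smallest width that can be achieved at a given monotone $g$.

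We obtain three results.

First, we construct a band by linear programming. It has finite-sample coverage for every distribution of $(X,W)$ if $U$ is sub-Gaussian with a known constant. If the first stage is smooth and the outcome satisfies a nondegeneracy condition, the band is optimal at every $g$ and every point, up to a factor $n^{o(1)}$ in the sample size. The comparison is with pointwise intervals that may use the true first stage.

Second, we identify the optimal width when the first stage is totally positive. Up to a factor $\sqrt2$ in the noise level, it is the largest jump at the point that the data cannot rule out. This is a version of the Chebyshev–Markov–Stieltjes inequalities (Karlin and Studden 1966) for noisy data. It holds for every monotone $g$, at any degree of ill-posedness.

Third, we compute the width. In a class of exponentially ill-posed designs, let $g$ increase on finitely many intervals and be piecewise constant elsewhere. There is a harmonic function $u$, determined by the design and these intervals, such that the optimal width is

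$$\frac{4\pi g'(x)}{\partial_yu(x)\log n}\,[1+o(1)]\qquad\text{or}\qquad n^{-u(x)/2+o(1)}. \tag{1.2}$$

The first expression applies where $g'$ is continuous and positive, and the second where $g$ is flat. We also find the exact constant for the Gaussian copula when $g'$ is positive and has regular tails. These widths are not local. Flattening $g$ in one place narrows the band in others.

Several ingredients are borrowed. The band applies the multiscale tests of Dümbgen (2003) and Yang and Barber (2019) to residuals ordered by the instrument, in the spirit of Anderson and Rubin (1949). The benchmark is the local modulus of continuity of Cai, Low, and Xia (2013), which builds on Donoho (1994). Those papers on shape restrictions treat exogenous regressors. The first part of (1.2) parallels the asymptotics of Christoffel functions in Máté, Nevai, and Totik (1991) and Totik (2000). Harmonic measure is the classical exponent for analytic continuation (Trefethen 2020), and a related benefit of gaps in Gaussian mixtures is studied in arXiv:2612.13478. To our knowledge, the jump theorem and the widths attained here are new.

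Section 2 defines the band, and Section 3 compares it with all other valid procedures. Section 4 gives the jump theorem. Section 5 computes the widths, and Section 6 concludes. The appendix contains the proofs.

## 2. The Confidence Band

Let $\mathcal G$ be the set of nondecreasing functions from $\mathbb R$ to $[0,1]$. Fix a known constant $\sigma\ge1$. The model $\mathcal P$ consists of all pairs $(P,g)$, where $P$ is a distribution of $(Y,X,W)$, $g\in\mathcal G$, and $U=Y-g(X)$ satisfies

$$E(e^{sU}|W)\le e^{\sigma^2s^2/2}\quad\text{for all real } s. \tag{2.1}$$

If $Y\in[0,1]$, as with a budget share, then (1.1) implies (2.1) with $\sigma=1$. Decreasing functions and other known bounds are handled by an affine change of $Y$.

Relabel the observations so that $W_1\le\dots\le W_n$, breaking ties by the original index. Let $\hat{\mathcal G}$ be the set of $h\in\mathcal G$ such that

$$\Big|\sum_{i=j}^k[Y_i-h(X_i)]\Big|\le\sigma\Big\{2(k-j+1)\log\frac{n(n+1)}{\alpha}\Big\}^{1/2}\quad\text{for all } 1\le j\le k\le n. \tag{2.2}$$

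The band is

$$\hat g_L(x):=\inf_{h\in\hat{\mathcal G}}h(x),\qquad \hat g_U(x):=\sup_{h\in\hat{\mathcal G}}h(x).$$

Let $\hat\omega_n(x)$ be its width, set to 0 if $\hat{\mathcal G}$ is empty. Each endpoint solves a linear program in $h(x),h(X_1),\dots,h(X_n)$. The band is invariant to strictly increasing transformations of $X$ and $W$, so we may use whichever scales are convenient.

**Theorem 2.1.** *For every $n$ and every $(P,g)\in\mathcal P$,*

$$P\{\hat g_L(x)\le g(x)\le\hat g_U(x)\text{ for all }x\}\ge1-\alpha .$$

## 3. Optimality of the Band

From now on, fix $(P,g)\in\mathcal P$.

**Assumption 3.1.** *(1) $(X,W)$ has a density $f_{XW}$. (2) The support of $X$ is an interval with endpoints $-\infty\le x_-<x_+\le\infty$.*

Define $(Th)(w):=E[h(X)|W=w]$, and let $\|\cdot\|$ be the norm of $L_2(F_W)$. For $x_-<x<x_+$, define

$$\mathcal G(\epsilon):=\{h\in\mathcal G:\|T(h-g)\|\le\epsilon\},\qquad \omega(x,\epsilon):=\sup_{h_1,h_2\in\mathcal G(\epsilon)}[h_1(x)-h_2(x)].$$

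Let $J_n$ be the least integer $J$ such that every function $T\delta$ with $|\delta|\le1$ is within $n^{-1/2}$, in norm, of a function that has at most $J$ monotone pieces. The band does not use $J_n$.

We call the first stage *smooth* if $J_n=n^{o(1)}$. By polynomial approximation, this holds if $f_{XW}$ is infinitely differentiable on its support $[0,1]^2$ and $f_W$ is bounded away from 0. That is the severely ill-posed setting of Horowitz and Lee (2012), with a lower bound on $f_W$ added. For the Gaussian copula, truncating the Hermite expansion gives $J_n=O(\log n)$.

**Assumption 3.2.** *One of the following holds. (1) $Y\in[0,1]$ and $E[\mathrm{Var}(Y|X,W)|W]\ge v$ for some $v>0$. (2) Conditional on $(X,W)$, $Y$ is normal with constant variance $v>0$ and a mean bounded in absolute value by $M$, and $\sigma^2\ge v+(M+2)^2$.*

Assumption 3.2 is used only for lower bounds. It prevents $Y$ from being a deterministic function of $(X,W)$.

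**Theorem 3.1.** *Let Assumption 3.1 hold, and let $n\ge3$.*

*(a) There is a constant $C$, depending only on $\sigma$ and $\alpha$, such that with probability at least $1-2/n$,*

$$\hat\omega_n(x)\le\omega\big(x,\;C(J_n/n)^{1/2}\log n\big)\quad\text{for all }x\in(x_-,x_+).$$

*(b) Let Assumption 3.2 also hold, and fix $x$. Let $I_n$ be any interval that covers $h(x)$ with probability at least $1-\alpha$ under every $(P',h)\in\mathcal P$ having the same distribution of $(X,W)$ as $P$. Then, for a constant $C'$ depending only on $v$ and for all $\epsilon>0$,*

$$P\{\mathrm{length}(I_n)\ge\omega(x,\epsilon)\}\ge1-2\alpha-C'n^{1/2}\epsilon .$$

If the first stage is smooth, both bounds can be evaluated at noise levels $n^{-1/2+o(1)}$. The theorem places no smoothness condition on $g$ and does not require $T$ to be injective.

**Remark 1.** Convexity of $\mathcal G$ gives $\omega(x,K\epsilon)\le K\omega(x,\epsilon)$ for $K\ge1$. If $J_n=O(\log n)$, the band is therefore within a factor $O[(\log n)^{3/2}]$ of the lower bound at every $g$ and $x$. Section 5 gives conditions under which the factor is $1+o(1)$.

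## 4. The Optimal Width under Total Positivity

This section characterizes $\omega$. Define the largest undetectable jump by

$$\Delta(x,\epsilon):=\sup_{h\in\mathcal G(\epsilon)}[h(x+)-h(x-)].$$

No valid interval can be shorter than such a jump, because $h(x)$ may take any value within it. The converse requires structure.

**Assumption 4.1.** *For every partition of the support of $X$ into intervals $I_1<\dots<I_m$ of positive length, the matrix $[\langle T1_{I_j},T1_{I_k}\rangle]$ is positive definite and all of its minors are nonnegative.*

By the composition formula (Karlin 1968), Assumption 4.1 holds if $T$ is injective and $f_{XW}$ is totally positive, meaning that $\det[f_{XW}(x_j,w_k)]\ge0$ for all increasing finite sequences $x_j$ and $w_k$. It holds for the Gaussian copula with correlation $0<|\rho|<1$, where the matrix is formed from the bivariate normal density with correlation $\rho^2$.

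Identify $g$ with the probability measure $\mu$ on $[x_-,x_+]$ for which $g(t)=\mu[x_-,t]$ at interior continuity points. The measure may have atoms at the endpoints. Let $\mathcal H$ be the set of functions

$$\phi(t)=c+E[\psi(W)1\{X\ge t\}],\qquad c\in\mathbb R,\ \psi\in L_2(F_W),$$

and let $\|\phi\|_*$ be the smallest $\|\psi\|$ in such a representation.

**Theorem 4.1.** *Let Assumptions 3.1 and 4.1 hold. For every $g\in\mathcal G$, $x\in(x_-,x_+)$, and $\epsilon>0$,*

$$\Delta(x,\epsilon)\le\omega(x,\epsilon)\le\Delta(x,\sqrt2\,\epsilon), \tag{4.1}$$

*and*

$$\Delta(x,\epsilon)=\inf\Big\{\int\phi\,d\mu+\epsilon\|\phi\|_*:\ \phi\in\mathcal H,\ \phi\ge0,\ \phi(x)\ge1\Big\}. \tag{4.2}$$

The idea behind (4.1) is that lowering $g$ just to the left of $x$ and raising it just to the right have offsetting effects on $Tg$. Total positivity ensures that this remains true after all other values are reoptimized, whichever monotonicity constraints bind.

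The right side of (4.2) is a regularized Christoffel function of $\mu$. Theorems 3.1 and 4.1 thus reduce the optimal width, at any monotone function, to a problem in approximation by nonnegative functions.

## 5. Exact Widths

Complex numbers are written $z=t+iy$.

### 5.1. Exponentially Ill-Posed Designs

Define $\mathcal K:=\{\int\psi(w)f_{XW}(\cdot,w)\,dw:\|\psi\|\le1\}$.

**Assumption 5.1.** *After a strictly increasing transformation of $X$, Assumption 3.1 holds with support $[-r,r]$ for some $r<1$, and: (1) The members of $\mathcal K$ extend holomorphically to the unit disc and are uniformly bounded on each compact subset of it. (2) For every $R>1$ there is a constant $C$ such that $t^j\in CR^j\mathcal K$ for $j=0,1,\dots$.*

Assumption 5.1 says that the first stage has a natural domain of holomorphy, which has been mapped conformally onto the disc. It does not require total positivity. The appendix verifies it in two cases.

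*Example 1.* $X$ has support $[0,1]$, and $\|T\delta\|^2$ is bounded above and below by multiples of $\sum_j\lambda_j^2(\int_0^1\delta e_j)^2$. Here the $e_j$ are the orthonormal Legendre polynomials, and $\lambda_j=e^{-cj+o(j)}$ with $c>0$. This is a link condition of the type in Chen and Reiss (2011). The domain is an ellipse with foci 0 and 1.

*Example 2.* $\Lambda(X)=m(W)+Z$, where $\Lambda$ and $m$ are strictly increasing and $Z$ is standard logistic and independent of $W$. The index $m(W)$ has a density that is bounded away from 0 on its support, a compact interval. The Frank copula with positive dependence is a special case. In this example $J_n=O(\log n)$.

**Assumption 5.2.** *There is a finite, possibly empty, union $S\subset[-r,r]$ of nondegenerate closed intervals such that: (1) Outside $S$, $\mu$ consists of finitely many atoms. (2) $g'>0$ almost everywhere on $S$.*

Let $u$ be the continuous function on the closed unit disc that equals 0 on $S$, equals 1 on the unit circle, and is harmonic elsewhere. For $x$ in the interior of $S$, put $p(x):=\lim_{y\downarrow0}u(x+iy)/y$. This limit is positive by Hopf's lemma.

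**Theorem 5.1.** *Let Assumptions 5.1 and 5.2 hold, let $|x|<r$, and let $\epsilon\to0$.*

*(a) If $x$ is interior to $S$ and $g$ is continuously differentiable near $x$, then*

$$\omega(x,\epsilon)\log(1/\epsilon)\to2\pi g'(x)/p(x).$$

*(b) If $g$ is constant near $x$, then $\omega(x,\epsilon)=\epsilon^{u(x)+o(1)}$.*

*(c) If Assumption 5.2 is dropped, the limit in (a) with $S=[-r,r]$ is still an asymptotic upper bound. This holds for every $g\in\mathcal G$ and every $x$ at which $g$ is differentiable, hence for almost every $x$.*

**Remark 2.** The ratio $g'/p$ is invariant under conformal maps. In Example 1 with $g$ increasing throughout, $p(x)=1/[c\sqrt{x(1-x)}]$ on the original scale. At $\epsilon=n^{-1/2}$ the width is asymptotic to

$$\frac{2\pi g'(x)\sqrt{x(1-x)}}{J},\qquad J=\frac{\log n}{2c}.$$

This $J$ is the leading term of the sieve dimension prescribed by Horowitz and Lee (2012). The width is the one their interpolation would give if $g$ were observed without error on a Chebyshev grid of $J/2$ points.

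**Remark 3.** If an interval is removed from $S$, then $u$ increases strictly off the new set and $p$ increases strictly in its interior. Thus a flat stretch improves the constant at every point where $g$ still rises and the exponent on every other flat stretch. For a step function, $u\equiv1$ and the width away from the jumps is $n^{-1/2+o(1)}$.

### 5.2. The Gaussian Copula

The Gaussian copula does not satisfy Assumption 5.1, and its rate is different.

**Assumption 5.3.** *(1) After strictly increasing transformations, $(X,W)$ is standard bivariate normal with correlation $0<|\rho|<1$. (2) On this scale, $g'$ is continuous and positive, and $t^{-2}\log g'(t)\to-\gamma$ as $|t|\to\infty$ for some $\gamma\in[0,\infty)$.*

If $g'$ is bounded above and away from 0 on the quantile scale of $X$, then $\gamma=1/2$. Define $\zeta>0$ and $\tau(\epsilon)>0$ by

$$\cosh\zeta=\frac{1+2\gamma(1-\rho^4)}{\rho^2},\qquad \tau(\epsilon)^2=\frac{4\rho^2}{1-\rho^4}\,\frac{\sinh\zeta}{\zeta}\,\log\frac1\epsilon . \tag{5.1}$$

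**Theorem 5.2.** *Under Assumption 5.3, $\tau(\epsilon)\,\omega(x,\epsilon)\to2\pi g'(x)$ as $\epsilon\to0$, for every $x$. Under part (1) alone, this limit with $\gamma=0$ is an asymptotic upper bound for every $g\in\mathcal G$ at each point of differentiability.*

Because $\tau$ increases with $\gamma$, the width at a fixed point depends on how quickly $g$ levels off in the tails.

### 5.3. Consequences for the Band

**Corollary 5.1.** *Let Assumption 3.2 hold and let the first stage be smooth. Define $w_n$ as follows.*

| Conditions | $w_n$ |
|---|---|
| Theorem 5.1(a), with $g'(x)>0$ | $[1+o(1)]\,4\pi g'(x)/[p(x)\log n]$ |
| Theorem 5.1(b) | $n^{-u(x)/2+o(1)}$ |
| Assumption 5.3 | $[1+o(1)]\,2\pi g'(x)/\tau(n^{-1/2})$ |

*Then $\hat\omega_n(x)\le w_n$ with probability approaching 1. Every interval $I_n$ as in Theorem 3.1(b) has length at least $w_n$ with probability at least $1-2\alpha-o(1)$. The $o(1)$ terms in the two statements may differ.*

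In the first and third cases, therefore, there is no first-order cost of uniform coverage or of not knowing the first stage. The leading term is also the same for all $\alpha<1/2$.

## 6. Conclusions

We have given a band for a bounded monotone function that is valid in finite samples and nearly optimal, function by function, when the first stage is smooth. Under total positivity, the optimal width is governed by the largest undetectable jump. Under the conditions of Section 5, the band attains the exact constant where $g$ rises and, in the exponentially ill-posed class, the exact exponent where $g$ is flat.

The optimality is relative to procedures that assume only monotonicity and bounds. A band that also assumes higher-order smoothness can be narrower. In mildly ill-posed designs $J_n$ may grow polynomially, and we do not claim that the band is optimal there. Finally, the limits in Section 5 are in powers of $\log n$ and may be approached slowly. We have not studied their numerical accuracy.

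## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $\epsilon$ and may change from line to line.

*Proof of Theorem 2.1.* Conditional on the instruments, the $U_i$ are independent and satisfy (2.1). By Chernoff's bound, $g$ violates each inequality in (2.2) with probability at most $2\alpha/[n(n+1)]$. There are $n(n+1)/2$ inequalities. □

*Proof of Theorem 3.1.* (a) Transform $X$ and $W$ to be uniform on $[0,1]$. Put $\ell=\log n$, and let $P_n$ be the empirical distribution. With probability at least $1-1/n$, $g$ satisfies (2.2) with $1/n$ in place of $\alpha$. With probability at least $1-1/n$,

$$|(P_n-P)(X\in A,\,W\in I)|\le C\big[(|I|\ell/n)^{1/2}+\ell/n\big] \tag{A.1}$$

for all half-lines $A$ and intervals $I$. For endpoints that are multiples of $1/n$, this follows from Bernstein's inequality and a union bound. Any other rectangle is bracketed by two such rectangles at a cost of $3/n$ in probability.

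Work on the intersection of these events. Let $h\in\hat{\mathcal G}$ and $\delta=h-g$. Subtracting the inequalities for $h$ and $g$ gives

$$|P_n[\delta(X)1\{W\in I\}]|\le C[P_n(W\in I)\ell/n]^{1/2}.$$

Every member of $\mathcal G$ is a mixture of indicators of half-lines. Hence (A.1) implies that $|\int_IT\delta|$ is bounded by a multiple of the right side of (A.1). It is also bounded by $|I|$. Together these bounds give

$$\Big|\int_IT\delta\Big|\le C(|I|\ell/n)^{1/2}\quad\text{for every }I.$$

Let $b$ have at most $J_n$ monotone pieces and satisfy $\|b-T\delta\|\le n^{-1/2}$. By truncation we may assume $|b|\le1$. Then $|\int_Ib|\le\lambda|I|^{1/2}$, where $\lambda=C(\ell/n)^{1/2}$. The set $\{|b|>s\}$ is a union of at most $2J_n$ intervals on each of which $b$ has constant sign. Each has length at most $\lambda^2/s^2$. Therefore,

$$\|b\|^2=\int_0^12s\,|\{|b|>s\}|\,ds\le\lambda^2+4J_n\lambda^2\log^+(1/\lambda)\le CJ_n\ell^2/n .$$

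Thus $\hat{\mathcal G}\subset\mathcal G(C(J_n/n)^{1/2}\ell)$, which proves (a).

(b) Let $h\in\mathcal G(\epsilon)$ and $a=T(h-g)$. We construct $(P_h,h)\in\mathcal P$ with the same distribution of $(X,W)$ and with squared Hellinger distance from $P$ at most $C\epsilon^2$.

Under Assumption 3.2(2), add $a(W)$ to $Y$. The Kullback–Leibler divergence is $\|a\|^2/(2v)$, and (2.1) follows from Hoeffding's lemma.

Under Assumption 3.2(1), put $e=Y-E(Y|X,W)$ and $s^2(W)=E(e^2|W)$. Where $|a(W)|\le v$, multiply the conditional distribution of $Y$ by $1+a(W)e/s^2(W)$. This factor is nonnegative, has mean 1 given $(X,W)$, and adds $a(W)$ to $E(Y|W)$. Where $|a(W)|>v$, let $Y$ be Bernoulli with mean $(Th)(W)$. The squared Hellinger distance is at most $\|a\|^2/v+2\|a\|^2/v^2$.

In both cases the distributions of the sample differ by at most $Cn^{1/2}\epsilon$ in total variation. So $P\{h(x)\in I_n\}\ge1-\alpha-Cn^{1/2}\epsilon$. Apply this to two functions $h_1,h_2\in\mathcal G(\epsilon)$, and let $h_1(x)-h_2(x)$ increase to $\omega(x,\epsilon)$. □

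The next lemma is the main step in the proof of Theorem 4.1.

**Lemma A.1.** *Let $G$ be a symmetric, positive definite $m\times m$ matrix whose minors are all nonnegative, and let $1\le k<m$. Let $\mathcal M$ be the set of $h\in[0,1]^m$ with $h_1\le\dots\le h_k$ and $h_{k+1}\le\dots\le h_m$. Fix $h^0\in\mathcal M$, and put $q(h)=(h-h^0)'G(h-h^0)/2$. For any $h^-,h^+\in\mathcal M$ there is $h\in\mathcal M$ such that*

$$h_k\le h^-_k,\qquad h_{k+1}\ge h^+_{k+1},\qquad q(h)\le q(h^-)+q(h^+).$$

*Proof.* Define

$$\Psi(s,t):=\min_{h\in\mathcal M}\{q(h)+sh_k-th_{k+1}\}.$$

The minimizer $h(s,t)$ is unique and continuous, and $\partial\Psi/\partial s=h_k(s,t)$. We claim that $h_k(s,t)$ is nonincreasing in $t$.

The point $h(s,t)$ lies in the relative interior of a face of $\mathcal M$, so it minimizes the objective over the affine hull of that face. This hull has the form $\{c+Bz\}$. The columns of $B$ are the indicators of the blocks of tied coordinates that are not fixed at 0 or 1, in increasing order. Coordinates $k$ and $k+1$ never belong to the same block. The matrix $H=B'GB$ is positive definite, and its minors are nonnegative by the Cauchy–Binet formula.

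On the hull, the $k$-th coordinate of the minimizer is affine in $t$. Its slope is 0 if coordinate $k$ or $k+1$ is fixed. Otherwise these coordinates lie in adjacent blocks $i$ and $i+1$, and the slope is $(H^{-1})_{i,i+1}$. This entry is nonpositive by Cramer's rule. A continuous selection from finitely many nonincreasing affine functions is nonincreasing, so the claim follows.

Integrate over $s$ and use $\Psi(0,0)=0$. For $s,t\ge0$,

$$\Psi(s,t)\le\Psi(s,0)+\Psi(0,t)\le q(h^-)+sh_k^-+q(h^+)-th_{k+1}^+ .$$

By Lagrangian duality on the compact set $\mathcal M$, the minimum of $q$ subject to the two constraints in the lemma equals

$$\sup_{s,t\ge0}\{\Psi(s,t)-sh^-_k+th^+_{k+1}\}.$$

This is at most $q(h^-)+q(h^+)$. □

*Proof of Theorem 4.1.* The first inequality in (4.1) holds because changing $h$ at one point does not change $Th$.

For the second, take $h^\pm\in\mathcal G(\epsilon)$ with $a:=h^-(x)\le b:=h^+(x)$. Partition the support into finitely many intervals, with $x$ separating cells $k$ and $k+1$. Replace $g$, $h^-$, and $h^+$ by their $F_X$-averages over the cells. Then $h_k^-\le a$ and $h^+_{k+1}\ge b$. Lemma A.1 gives a step function that is at most $a$ to the left of $x$ and at least $b$ to the right. It is nondecreasing on each side, so it belongs to $\mathcal G$.

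Let the largest cell probability tend to 0. The averaged functions converge in $L_2(F_X)$, and by Helly's theorem a subsequence of the step functions converges pointwise. The limit $h$ satisfies $h(x+)-h(x-)\ge b-a$ and $\|T(h-g)\|^2\le2\epsilon^2$. This proves (4.1).

To prove (4.2), let $\nu$ range over the probability measures on the compact interval $[x_-,x_+]$. Let $h_\nu$ be the distribution function of $\nu$, and put $\phi_\psi(t)=E[\psi(W)1\{X\ge t\}]$. Then $\langle\psi,T(h_\nu-g)\rangle=\int\phi_\psi\,d(\nu-\mu)$, so

$$\Delta(x,\epsilon)=\sup_\nu\inf_\psi\Big\{\nu\{x\}-\int\phi_\psi\,d(\nu-\mu)+\epsilon\|\psi\|\Big\}.$$

The expression in braces is affine and upper semicontinuous in $\nu$ and convex in $\psi$. Fan's (1953) minimax theorem permits exchanging the supremum and infimum. The supremum of $\nu\{x\}-\int\phi_\psi\,d\nu$ is the least $c$ for which $c+\phi_\psi\ge1_{\{x\}}$. This gives (4.2). □

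The same proof applies to the moment operator

$$T_0\delta:=\Big(\int_{-r}^rt^j\delta(t)\,dt\Big)_{j\ge0}\in\ell_2,$$

with Lebesgue measure in place of $F_X$. Its Gram kernel is $1/(1-st)$, which is strictly totally positive on $(-1,1)$ by Cauchy's determinant formula. For $T_0$, the seminorm $\|\phi\|_*$ is the $\ell_2$ norm of the Taylor coefficients of $\phi'$.

**Lemma A.2.** *Examples 1 and 2 satisfy Assumption 5.1. Under that assumption, for each $\eta\in(0,1)$ and all $|\delta|\le1$,*

$$\|T\delta\|\le C\|T_0\delta\|^{1-\eta}\quad\text{and}\quad\|T_0\delta\|\le C\|T\delta\|^{1-\eta}.$$

*Proof.* Let $m_j=\int t^j\delta$, so that $|m_j|\le2r^j$. Choose $R>1$ with $Rr^\eta<1$. Assumption 5.1(1) and Cauchy's estimates give

$$\|T\delta\|=\sup_{k\in\mathcal K}\int k\delta\le C\sum_jR^j|m_j|\le C\sum_jR^j(2r^j)^\eta\|T_0\delta\|^{1-\eta}.$$

Assumption 5.1(2) gives $|m_j|\le(CR^j\|T\delta\|)^{1-\eta}(2r^j)^\eta$. Summing over $j$ proves both inequalities.

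In Example 1, duality shows that $\mathcal K$ lies between two multiples of $\{\sum_j\lambda_ja_je_j:\sum_ja_j^2\le1\}$. By Bernstein's theorem on Legendre series, these functions are holomorphic and locally uniformly bounded in the ellipse $|2z-1+2\sqrt{z^2-z}|<e^c$. Conversely, a real function that is holomorphic and bounded by 1 on a fixed larger ellipse belongs to $C\mathcal K$.

Let $\chi$ map the ellipse conformally onto the disc, with $\chi(1/2)=0$ and $\chi'(1/2)>0$. It extends across the boundary, and $|\chi|\le R$ on a slightly larger ellipse. Hence $\chi^j\chi'\in CR^j\mathcal K$. Assumption 5.1 therefore holds for $\chi(X)$.

In Example 2, let $[a,b]$ be the support of $m(W)$, and use the variable $z=e^{\Lambda(t)}$. The members of $\mathcal H$ are

$$\phi(z)=c+E\Big[\psi(W)\frac{e^{m(W)}}{e^{m(W)}+z}\Big].$$

They are holomorphic on the Riemann sphere minus the slit $[-e^b,-e^a]$, and $|\phi-c|\le C\|\psi\|$ on compact subsets. Conversely, by Cauchy's formula, every bounded holomorphic function on this domain that is real for $z>0$ has this form with $\|\psi\|\le C\sup|\phi|$.

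The function $[(z+e^a)/(z+e^b)]^{1/2}$ maps the domain onto the right half-plane. A real Möbius transformation then gives a map $\chi$ onto the disc that sends $[0,\infty]$ increasingly onto some $[-r,r]$. Part (1) follows, and taking $\phi=\chi^{j+1}/(j+1)$ gives part (2). Finally, $T\delta$ is a function of $m(W)$ that is holomorphic and uniformly bounded on a strip. So $J_n=O(\log n)$. □

Lemma A.2 places $\omega(x,\epsilon)$, for small $\epsilon$, between the corresponding quantities for $T_0$ at $\epsilon^{1+\eta}$ and $\epsilon^{1-\eta}$. Since $\eta$ is arbitrary, it suffices to prove Theorem 5.1 for $T_0$. By Theorem 4.1, it suffices in both Theorems 5.1 and 5.2 to evaluate (4.2).

We treat the two cases together, with $L=\log(1/\epsilon)$. In the *disc case*, the operator is $T_0$ and $\tau=L$. In the *Gaussian case*, $\tau$ is given by (5.1), and we put $S=\mathbb R$, $u(z)=|y|$, and $p=1$. In both cases, reflection shows that $u(t+iy)/|y|\to p(x)$ as $t+iy\to x$, for $x$ interior to $S$.

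**Preliminaries for the Gaussian case.** Put

$$Q(z):=\frac{y^2}{2(1-\rho^2)}-\frac{t^2}{2(1+\rho^2)} .$$

After rescaling and multiplication by a Gaussian factor, the map $\psi\mapsto\int\psi(w)f_{XW}(z,w)\,dw$ is the transform of Bargmann (1961), which is unitary from $L_2$ onto Fock space. In the present variables, this says that $\phi\in\mathcal H$ if and only if $\phi$ is entire, real on $\mathbb R$, and has a finite value of the integral in

$$\|\phi\|_*^2=C\int_{\mathbb C}|\phi'|^2e^{-2Q}\,dt\,dy .\quad\text{Moreover,}\quad|\phi'(z)|\le C\|\phi\|_*e^{Q(z)} . \tag{A.2}$$

The last bound follows directly from $\int|f_{XW}(z,w)|^2/f_W(w)\,dw=Ce^{2Q(z)}$.

For $\gamma'>-1/[2(1+\rho^2)]$ and $L'>0$, define

$$A=\gamma'+\frac1{2(1-\rho^2)},\quad B=\gamma'+\frac1{2(1+\rho^2)},\quad\kappa=2\sqrt{AB},\quad\tanh\xi_0=\sqrt{B/A}.$$

Also put $R^2=2L'/(\kappa\xi_0)$ and $\tau'=\kappa R$. If $\gamma'=\gamma$ and $L'=L$, then $2\xi_0=\zeta$ and $\tau'=\tau$. Using the coordinates $z=R\cosh(\xi+i\theta)$ with $\xi\ge0$, define

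$$V(z):=\gamma'\,\mathrm{Re}\,z^2+\frac{\kappa R^2}{4}(2\xi-\sinh2\xi\cos2\theta).$$

**Lemma A.3.** *Fix $\gamma'$ and let $L'\to\infty$.*

*(a) $V$ is subharmonic on $\mathbb C$ and harmonic off $[-R,R]$. On the real line $V(t)\le\gamma't^2$, with equality on $[-R,R]$. Also $|\nabla V|\le C(R+|z|)$, and $V=\tau'|y|+O(1)$ on bounded sets.*

*(b) $L'+Q-V\ge\max\{0,\;c|z|^2-CL'\}$, and $L'+Q=V$ on the ellipse $\xi=\xi_0$.*

*Proof.* For $y>0$, the second term of $V$ equals $\kappa\,\mathrm{Im}\int_0^z(R^2-s^2)^{1/2}ds$. It is even in $y$, harmonic off $[-R,R]$, and zero on that segment, where its one-sided normal derivatives are $\kappa(R^2-t^2)^{1/2}\ge0$. It is negative on the rest of the real line. This gives (a).

For (b), put $\Gamma(\xi)=\sqrt A\sinh\xi-\sqrt B\cosh\xi$. This function changes sign from negative to positive at $\xi_0$. Substituting in $Q-\gamma'\mathrm{Re}\,z^2=Ay^2-Bt^2$ gives

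$$L'+Q-V=R^2\Big\{\Gamma(\xi)^2\sin^2\theta+2\sqrt B\int_{\xi_0}^{\xi}\Gamma(s)\sinh s\,ds\Big\}.$$

The right side is nonnegative, vanishes at $\xi_0$, and exceeds $cR^2e^{2\xi}$ for large $\xi$. □

**Lower bounds.** Let $\Phi_\epsilon$ be the set of nonnegative $\phi\in\mathcal H$ with $\int\phi\,d\mu+\epsilon\|\phi\|_*\le1$. By (4.2), $1/\Delta(x,\epsilon)=\sup_{\phi\in\Phi_\epsilon}\phi(x)$.

**Lemma A.4.** *The following hold uniformly over $\phi\in\Phi_\epsilon$.*

*(a) In the disc case, $\log|\phi|\le\tau[u+o(1)]$ uniformly on compact subsets of the disc.*

*(b) In both cases, if $x$ is interior to $S$ and $q_0>p(x)$, there is a square centered at $x$ on which $\log|\phi(z)|\le\tau[q_0|y|+o(1)]$.*

*Proof.* Consider the disc case. Take any sequence $\epsilon\to0$ and $\phi_\epsilon\in\Phi_\epsilon$, and put $v_\epsilon=L^{-1}\log|\phi_\epsilon|$. Since $\mu$ has mass 1, $\phi_\epsilon\le1$ somewhere on $[-r,r]$. Thus $\phi_\epsilon$ is continuous on the closed disc and bounded there by $1+C\|\phi_\epsilon\|_*\le Ce^L$. So $v_\epsilon$ is subharmonic and at most $1+o(1)$.

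For $\eta>0$, Markov's inequality gives $\mu\{v_\epsilon>\eta\}\le e^{-\eta L}$. Fix $z\notin S$, and consider harmonic measure at $z$ for the disc minus $S$. Its restriction to $S$ is absolutely continuous with respect to Lebesgue measure. By Assumption 5.2(2), it is absolutely continuous with respect to $\mu$. Hence the harmonic measure of $S\cap\{v_\epsilon>\eta\}$ tends to 0.

A subharmonic function is at most the integral of its boundary values against harmonic measure (Ransford 1995, Section 4.3). Therefore $\limsup v_\epsilon(z)\le u(z)$ for $z\notin S$. The sub-mean inequality on small discs, Fatou's lemma, and continuity of $u$ make this bound locally uniform. This proves (a), and (b) follows.

In the Gaussian case, take $\gamma'>\gamma$ and $L'=L$. Then $g'(t)\ge ce^{-\gamma't^2}$ for all $t$. Fix $|t|\le R$, and let $I=[t-1/L,t+1/L]$. We have $\int_I\phi\le Ce^{\gamma't^2}$. By (A.2), $|\phi'|\le Ce^L$ on the disc of radius 1 about $t$. For large $L$, the Taylor polynomial $\Pi$ of $\phi$ at $t$ of degree $m=\lceil L\rceil$ therefore approximates $\phi$ within 1 on $I$.

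The inequalities of Nikolskii and Markov state that

$$\sup_I|\Pi|\le Cm^2|I|^{-1}\int_I|\Pi|,\qquad\sup_I|\Pi'|\le2m^2|I|^{-1}\sup_I|\Pi| .$$

They give $|\phi(t)|+|\phi'(t)|\le L^Ce^{\gamma't^2}$.

Hence $\log|\phi'|-V\le C\log L$ on $[-R,R]$. By (A.2) and Lemma A.3(b), the same bound holds on the ellipse $\xi=\xi_0$. The maximum principle extends it to the region between them. Integrating vertically from the real axis gives $|\phi(z)|\le L^Ce^{\tau'|y|}$ on any fixed square. Now $\log L=o(\tau)$, and $\tau'/\tau$ is a constant that tends to 1 as $\gamma'\downarrow\gamma$. This proves (b). □

**Lemma A.5.** *Let $\mathcal B$ be a square with center 0 and side $2d$. Let $\phi$ be holomorphic near $\mathcal B$ and nonnegative on $[-d,d]$, and suppose $\log|\phi(z)|\le\tau[q_0|y|+o(1)]$ on $\mathcal B$ as $\tau\to\infty$. Then, for every $q>q_0>0$,*

$$\frac{2\pi}{q\tau}\,\phi(0)\le\int_{-d}^d\phi(t)\,dt+O(e^{-c\tau}).$$

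*Proof.* Put $b=(q-q_0)/(2d)$ and $H(z)=\phi(z)e^{-b\tau z^2}$. On $\mathcal B$ we have $(q-q_0)|y|\ge2by^2$, so

$$|H(z)|e^{-q\tau|y|}\le\exp\{\tau[o(1)-b|z|^2]\}. \tag{A.3}$$

Let $\lambda=2\pi/(q\tau)$, and choose $d'\in[d/2,d]$ to be an odd multiple of $\lambda/2$. Integrate $H(z)\cot(\pi z/\lambda)/(2i)$ around the rectangle $|t|\le d'$, $|y|\le d$. By the residue theorem, the result is $\lambda\sum_{|j\lambda|<d'}H(j\lambda)$.

On the contour, $\cot(\pi z/\lambda)=-i\,\mathrm{sign}(y)+O(e^{-q\tau|y|})$. The leading term contributes $\int_{-d'}^{d'}H$. The remainder is $O(e^{-c\tau})$ by (A.3). The lemma follows because $0\le H\le\phi$ on the real segment and $H(0)=\phi(0)$. □

**Upper bounds.** We construct test functions for (4.2) by the peak-function method (see, for example, Tian 1990). It uses the following result of Hörmander (1990, Theorem 4.4.2). If $\tilde V$ is subharmonic on an open set $\Omega\subset\mathbb C$ and $\int|k|^2e^{-\tilde V}<\infty$, then $\bar\partial v=k$ has a solution with

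$$\int_\Omega|v|^2e^{-\tilde V}(1+|z|^2)^{-2}\le\int_\Omega|k|^2e^{-\tilde V}.$$

Fix $\theta_0\in(0,1)$, and choose a domain $\Omega$ and weight $V$ as follows.

- In the disc case, $u$ is subharmonic and extends harmonically across the unit circle by reflection. Put $V=\theta_0Lu$. Let $\Omega$ be a centered disc of radius larger than 1, small enough that $\theta_0u<1$ on its closure. Pointwise bounds below refer to a fixed smaller disc that contains the closed unit disc in its interior.
- In the Gaussian case, let $\Omega=\mathbb C$. Use the function $V$ of Lemma A.3, with $\gamma'<\gamma$ and $L'=\theta_0L$.

Define $N(H):=\int_\Omega|H|^2e^{-V}(1+|z|)^{-6}\,dt\,dy$.

**Lemma A.6.** *The weight $V$ has the following properties.*

*(a) Near $x$, $V\ge\theta_1\tau u-O(1)$, where $\theta_1$ can be made arbitrarily close to 1.*

*(b) $\int_S(1+|t|)^8e^{V}d\mu=O(1)$.*

*(c) If $H$ is holomorphic on the disc with center $z$ and radius $1/[L(1+|z|)]$, then*

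$$|H(z)|^2\le e^{o(\tau)}(1+|z|)^8e^{V(z)}N_z(H),$$

*where $N_z$ is the integral defining $N$, restricted to that disc.*

*(d) If $F$ is holomorphic on $\Omega$ and $N(F)<\infty$, then $\phi(z)=F(z)\overline{F(\bar z)}$ belongs to $\mathcal H$ and $\epsilon\|\phi\|_*\le e^{-cL}N(F)$ for large $L$. In the Gaussian case, $\phi(\pm\infty)=0$.*

*Proof.* In the disc case, (a) and (b) are immediate. In the Gaussian case they follow from Lemma A.3(a) and $\gamma'<\gamma$.

The oscillation of $V$ on the discs in (c) is $o(\tau)$. This follows from uniform continuity of $u$ in the disc case and from the gradient bound in the Gaussian case. So (c) is the sub-mean inequality for $|H|^2$.

Since $V$ is even in $y$, (c) and Cauchy's estimate give

$$|\phi(z)|+|\phi'(z)|\le e^{o(\tau)}(1+|z|)^9e^{V(z)}N(F).$$

In the disc case, (d) follows because $\sup V\le(1-c)L$. In the Gaussian case, (A.2) and Lemma A.3(b) give $\|\phi\|_*\le e^{\theta_0L+o(\tau)}N(F)$. Also, $V\le L'+Q$ implies $\phi(\pm\infty)=0$. □

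*Proof of Theorems 5.1 and 5.2.* We begin with the lower bounds. If $g$ is constant near $x$, Lemma A.4(a) gives $\Delta(x,\epsilon)\ge\epsilon^{u(x)+o(1)}$.

Suppose instead that $x$ is interior to $S$ and $g'$ is continuous near $x$. The lower bound is trivial if $g'(x)=0$. Otherwise, every $\phi\in\Phi_\epsilon$ satisfies $\int_{x-d}^{x+d}\phi\le1/\min_{|t-x|\le d}g'(t)$ for small $d$. Apply Lemmas A.4(b) and A.5, and let $d\downarrow0$ and $q\downarrow p(x)$. This gives

$$\liminf\tau\Delta(x,\epsilon)\ge2\pi g'(x)/p(x).$$

We turn to the upper bounds. Let $\mathcal B$ be a small square with center $x$ and side $2d$, and let $\mathcal B'$ be the concentric square of side $d$. Let $\chi$ be a smooth cutoff that equals 1 on $\mathcal B'$ and is supported in $\mathcal B$. Let $f$ be entire with $f(x)=1$.

Apply Hörmander's theorem with $k=f\bar\partial\chi$ and $\tilde V=V+2\log|z-x|$. The solution $v$ is holomorphic near $x$, and integrability forces $v(x)=0$. Thus $F=\chi f-v$ is holomorphic on $\Omega$, $F(x)=1$, and

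$$N(F-\chi f)\le C\sup_{\mathcal B\setminus\mathcal B'}|f|^2e^{-V}. \tag{A.4}$$

We use $\phi(z)=F(z)\overline{F(\bar z)}$ in (4.2). It equals $|F|^2$ on the real line, and $\phi(x)=1$.

In the disc case, if $\mu$ has atoms outside $S$, first multiply $F$ by a fixed real polynomial that vanishes at these atoms and equals 1 at $x$. This changes the error bounds below by constant factors and leaves the limit in (A.5) unchanged. We therefore omit the polynomial and integrate over $S$ only.

Suppose first that $g$ is constant near $x$, and take $f=1$. By (A.4) and Lemma A.6(a),

$$N(F)\le C\exp(-\theta_1\tau\min_{\mathcal B}u).$$

By Lemma A.6(b)–(d), both terms in (4.2) are at most $e^{o(\tau)}N(F)$. Letting $d\downarrow0$ and $\theta_1\to1$ gives $\Delta(x,\epsilon)\le\epsilon^{u(x)+o(1)}$.

Now let $x$ be interior to $S$, and let $g$ be differentiable at $x$. Choose $0<q<q_1<\theta_1p(x)$. Take $\mathcal B$ so small that $V\ge q_1\tau|y|-O(1)$ on it. With $b=(q_1-q)/(2d)$, define

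$$f(x+z):=\frac{\sin(q\tau z/2)}{q\tau z/2}\,e^{-b\tau z^2/2}.$$

As in (A.3), $|f|^2e^{-V}\le Ce^{-b\tau|z-x|^2}$ on $\mathcal B$. By (A.4), $N(F-\chi f)=O(e^{-c\tau})$. Consequently $N(F)=O(1)$, and the part of $N(F)$ coming from $|z-x|\ge d/8$ is $O(e^{-c\tau})$.

Lemma A.6(d) gives $\epsilon\|\phi\|_*=o(1/\tau)$. Apply Lemma A.6(c) to $F-f$ at real $t$ with $|t-x|\le d/4$, and to $F$ at all other real $t$. With Lemma A.6(b), this gives

$$\Big(\int_S|F|^2d\mu\Big)^{1/2}\le\Big(\int_S|f|^2d\mu\Big)^{1/2}+O(e^{-c\tau}).$$

Consider the rescaled measures $\mu_\tau(I)=\tau\mu(x+I/\tau)$. Because $g$ is monotone, bounded, and differentiable at $x$, they converge vaguely to $g'(x)\,dt$ and satisfy $\mu_\tau[-s,s]\le Cs$ for all $s>0$. Therefore,

$$\tau\int_S|f|^2d\mu\le\int\frac{\sin^2(qs/2)}{(qs/2)^2}\,d\mu_\tau(s)\to\frac{2\pi g'(x)}{q}. \tag{A.5}$$

Letting $\theta_1\to1$ and $q\uparrow p(x)$ gives $\limsup\tau\Delta(x,\epsilon)\le2\pi g'(x)/p(x)$. This proves Theorem 5.1(a), Theorem 5.1(b), and the first statement of Theorem 5.2.

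The last upper bound used only Lemma A.6 and differentiability at $x$. Lemma A.6(b) holds for every $g\in\mathcal G$ if $S=[-r,r]$ in the disc case, or if $\gamma'<0$ in the Gaussian case. This proves the remaining statements. □

*Proof of Corollary 5.1.* Apply Theorem 3.1(a), and apply Theorem 3.1(b) with $\epsilon=n^{-1/2}/\log n$. In both, the noise level satisfies $\log(1/\epsilon)=[1+o(1)](\log n)/2$. Now use Theorems 5.1 and 5.2. □
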